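# Markov Network Structure Discovery on Arbitrary Topologies Using Few Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many conditional independence tests are needed to learn the structure of a Markov network with $n$ variables and $m$ edges. We assume a faithful distribution and an exact oracle for tests between two variables, with conditioning sets of any size. The graph is arbitrary. Our bounds use a parameter $\Phi$ that counts pairs of branches in the naive Bayes substructures of the network. We present a deterministic algorithm, GSP, that learns every network with $O(m\log n+n\sqrt{\Phi})$ tests. For $2n\le m\le n^{2-\varepsilon}$ and every bound on $\Phi$, this is optimal in the worst case, even among randomized algorithms that never err. For networks with $o(n^2/\log n)$ edges, we show that $o(n^2)$ tests suffice exactly when no such substructure has linearly many branches. We also bound what logical inference can save. Every set of tests that determines a network has at least $\Phi$ members, while $\Phi+3m$ tests suffice using only Strong Union and the Triangle theorem of Bromberg, Margaritis, and Honavar. On some dense networks, however, complete inference needs a factor $n^{1-o(1)}$ fewer tests than these rules.

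## 1. Introduction

The structure of a faithful Markov network can be found with one independence test for each pair of variables. Bromberg, Margaritis, and Honavar (2009) observed that many outcomes follow logically from earlier ones. Their GSIMN algorithm uses the Strong Union axiom and two rules, which they call the Triangle theorem, to avoid executing such tests. In their experiments these rules saved almost as many tests as forward chaining on all of Pearl's axioms.

Their work raises two questions. How far can any method of inference reduce the number of tests? And, as they ask in their conclusions, how does that number depend on the topology of the network?

We address both questions for arbitrary graphs, in the model of their correctness proofs: a faithful distribution and an exact oracle. We count tests without weights and do not restrict conditioning sets.

One obstacle to saving tests is easy to see. In a naive Bayes network, an extra edge between two features changes only the tests between those two features, so every pair of features must be tested. The same obstacle arises when the class variable is replaced by a set and the features by connected subnetworks, which we call *branches*. Let $\Phi$ be the number of pairs of branches over all such substructures (Section 3.2). We show that in sparse networks this is the only obstacle to a subquadratic number of tests.

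- **Learning.** The algorithm **GSP** (Grow-Shrink with Pivots) learns every network with $O(m\log n+n\sqrt\Phi)$ tests, knowing neither $m$ nor $\Phi$ (Theorem 3). This is the optimal worst-case bound when $2n\le m\le n^{2-\varepsilon}$ (Theorem 4).
- **Topology.** GSP uses $O(m\log n)$ tests if the network has a spanning tree of bounded degree, however large its own degrees are. It uses at most $\Phi+O(m\log n)$ tests if the network is connected and triangle-free. In both cases, if the average degree is bounded, GSP is within a constant factor of the best error-free algorithm designed for that particular unlabeled topology (Corollary 2).
- **Inference.** No set of fewer than $\Phi$ tests determines the network, and the Triangle theorem with Strong Union determines it from $\Phi+3m$ tests (Theorem 2). On some dense networks a gap of order $m$ between these rules and complete inference does occur (Theorem 6).

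Section 2 reviews earlier work and Section 3 gives definitions. Section 4 presents the algorithm and the results on inference. Section 5 gives lower bounds and consequences for particular topologies, and Section 6 concludes. The appendices contain the longer proofs.

## 2. Related Work

GSIMN builds on the Grow-Shrink algorithm of Margaritis and Thrun (2000). It begins with a test for every pair of variables, and its savings were established experimentally. Gandhi, Bromberg, and Margaritis (2008) obtained further experimental savings by choosing the order of tests dynamically.

Korhonen, Fomin, and Parviainen (2024) determined the smallest conditioning sets with which a network can be learned. They also showed that, with conditioning sets of bounded size, some connected networks of degree $d$ need $n^{\Omega(d)}$ tests. Bounds like ours therefore require large conditioning sets. Harviainen and Parviainen (2025) note that the empty graph needs a test for every pair. For directed models, see Franquesa Monés, Zhang, and Uhler (2026).

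Subquadratic reconstruction is known for more informative oracles. Examples are detecting an edge inside a set (Angluin & Chen, 2008), counting the components of an induced subgraph (Black, Mazumdar, Saha, & Xu, 2025), and reading exact covariances in generic Gaussian models of small degree and treewidth (Lugosi, Truszkowski, Velona, & Zwiernik, 2021). With our oracle, sparsity alone is not enough.

We use several known ideas. Two-pairs come from the theory of weakly chordal graphs (Hayward, Hoàng, & Maffray, 1989). The separator of Lemma 1 is standard (Kloks & Kratsch, 1998). Refining a partition around a pivot resembles algorithms for modular decomposition (Ehrenfeucht, Gabow, McConnell, & Sullivan, 1994). Our clustering routine is the frequency-count heuristic for lists (Bentley & McGeoch, 1985). One lower bound adapts the fact that finding $h$ clusters by pairwise queries takes order $nh$ queries (Reyzin & Srivastava, 2007). The comparison in Corollary 2 follows Afshani, Barbay, and Chan (2017).

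## 3. Notation and Preliminaries

The network is an undirected graph $G=(V,E)$ with $n\ge2$ vertices and $m$ edges. We write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. For a set $C$, $N(C)$ consists of the vertices outside $C$ with a neighbor in $C$. Logarithms are binary, and $L=\lceil\log n\rceil$.

### 3.1 Tests and Inference

A *test* $(x,y\mid Z)$ has distinct endpoints $x,y\notin Z$. By faithfulness its outcome is independence, written $(x\perp y\mid Z)$, exactly when $x$ and $y$ lie in different components of $G-Z$. The *full test* on $x,y$ has $Z=V\setminus\{x,y\}$. It returns dependence exactly when $xy\in E$.

A *learner* performs tests adaptively and must output the true graph, whichever graph on $V$ that is. It may be randomized, and its *cost* is its expected number of tests.

A set of tests *certifies* $G$ if no other graph on $V$ gives the same outcomes. Let $\mathrm{cert}(G)$ be the least size of such a set. This is the number of tests needed with complete inference and the best possible choice of tests. The tests performed by a learner certify its output, so its cost on $G$ is at least $\mathrm{cert}(G)$.

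Strong Union (Pearl, 1988) says that an independence survives enlarging the conditioning set. Equivalently, a dependence survives shrinking it. The Triangle theorem gives the following rules for distinct $x,y,w\notin Z_1\cup Z_2$:

$$(x\not\perp w\mid Z_1)\wedge(w\not\perp y\mid Z_2)\Rightarrow(x\not\perp y\mid Z_1\cap Z_2),\tag{D}$$

$$(x\perp w\mid Z_1)\wedge(w\not\perp y\mid Z_1\cup Z_2)\Rightarrow(x\perp y\mid Z_1).\tag{I}$$

Let $\mathrm{cert}_\triangle(G)$ be the least number of tests from which Strong Union, (D) and (I) derive the outcomes of all full tests. The rules are sound, so $\mathrm{cert}(G)\le\mathrm{cert}_\triangle(G)$.

### 3.2 Branches and Two-Pairs

A *branch* of a set $S\subseteq V$ is a component of $G-S$ that contains a vertex adjacent to every member of $S$. The branches of $\varnothing$ are the components of $G$. Let $k_S$ be the number of branches of $S$, and define

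$$\Phi=\Phi(G)=\sum_{S\subseteq V}\binom{k_S}{2},\qquad k=k(G)=\max_{S\subseteq V}k_S .$$

The branches of $S$ are mutually independent given $S$, as the features of a naive Bayes model are given its class.

Suppose that $u$ and $v$ lie in different branches of $S$ and are both adjacent to all of $S$. Then $S=N(u)\cap N(v)$. Nonadjacent vertices that are separated by their common neighbors are called a *two-pair*; we include pairs in different components. Each pair of branches contains a two-pair that determines it. Hence $\Phi\le\binom n2$, and $\Phi$ can be computed from $G$ in polynomial time.

For example, a tree has $\Phi=\sum_v\binom{\deg v}{2}$, and a cycle of length at least five has $\Phi=0$.

## 4. Algorithms and Related Concepts

We first describe an abstract recursion in terms of the true graph and use it to construct small certificates. We then implement it with tests.

### 4.1 The Pivot Theorem

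For distinct nonadjacent $v$ and $y$, let $C(v,y)$ be the component of $y$ in $G-N[v]$, and let $S(v,y)=N(C(v,y))$. Then

$$N(v)\cap N(y)\subseteq S(v,y)\subseteq N(v).$$

The set $S(v,y)$ is the part of the Markov blanket of $v$ that is needed to shield $v$ from $y$.

**Lemma 1.** *A set $Z\subseteq N(v)$ separates $v$ from $y$ if and only if $Z\supseteq S(v,y)$.*

*Proof.* Every path from $y$ to $v$ leaves $C(v,y)$ through $S(v,y)$. Conversely, each $z\in S(v,y)$ lies on a path that goes from $v$ to $z$ and then to $y$ inside $C(v,y)$. This path meets $N(v)$ only in $z$. ∎

The next theorem shows that these partial blankets, computed for a single *pivot* $y$, decide the adjacency of any two vertices whose partial blankets differ.

**Theorem 1** (Pivot theorem). *Let $u,v,y$ be distinct, with $u$ and $v$ not adjacent to $y$. If $S(u,y)\ne S(v,y)$, then*

$$v\in C(u,y)\cup S(u,y)\quad\text{or}\quad u\in C(v,y)\cup S(v,y).$$

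*Proof.* If the first statement fails, then $C(u,y)$ avoids $N[v]$. It is connected and contains $y$, so $C(u,y)\subseteq C(v,y)$. If the second also fails, the two components are equal, and so are their neighborhoods. ∎

### 4.2 The Abstract Algorithm

Algorithm 1 starts with the call Refine$(V,\varnothing)$.

---

**Algorithm 1** Refine$(K,Q)$.

1. Split $K$ into *clusters*, its nonempty intersections with the components of $G-Q$.
2. For each cluster $D$:
   - (a) Choose any pivot $y\in D$.
   - (b) For each $v\in D\setminus\{y\}$, set $S_v=Q\cup\{y\}$ if $vy\in E$, and $S_v=S(v,y)$ otherwise.
   - (c) For each distinct set $S$ obtained in (b), call Refine$(\{v\in D\setminus\{y\}:S_v=S\},\,S)$.

---

A *step* is the computation of one set $S_v$. Two clusters of the same call are *siblings*.

**Example 1.** Take the cycle $0,1,2,3,4$ with pivot $0$. Then $S_1=S_4=\{0\}$, $S_2=\{1,3\}$ and $S_3=\{2,4\}$. The only pair left undecided is $\{1,4\}$, which is passed to Refine$(\{1,4\},\{0\})$.

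**Lemma 2.** *The recursion has the following properties.*

1. *In every call, $Q\subseteq N(v)$ for all $v\in K$. In every step, $Q\subsetneq S_v\subseteq N(v)$.*
2. *The sum of $|S_v\setminus Q|$ over all steps is at most $2m$. In particular, there are at most $2m$ steps.*
3. *No two calls have the same set $Q$. Siblings lie in different branches of $Q$, and there are at most $\Phi$ sibling pairs in total.*
4. *For distinct $u,v$, consider the last call whose set $K$ contains both. Either they lie in sibling clusters, or one is the pivot $y$ of their common cluster, or, possibly after exchanging their names, $u$ is not adjacent to $y$ and $v\in C(u,y)\cup S_u$.*

*Proof.* (1) We use induction on the depth of the call. The case $vy\in E$ is immediate. Otherwise $Q\subseteq N(v)\cap N(y)\subseteq S(v,y)$. Equality of $Q$ and $S(v,y)$ is impossible, because $Q$ does not separate two members of one cluster.

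(2) The calls that contain $v$ form a chain, along which the sets $Q$ increase inside $N(v)$. Thus $v$ contributes at most $\deg v$.

(3) Suppose that distinct calls $(K,S)$ and $(K',S)$ occur. By (1), neither is an ancestor of the other. Let $(K_0,Q)$ be their last common ancestor, so that $Q\subsetneq S$. Choose $u\in K$ and $v\in K'$. They have a common neighbor in $S\setminus Q$, so they lie in one cluster of that ancestor. Its pivot $y$ is neither of them, and the sets computed there satisfy $S_u,S_v\subseteq S$.

If one of $u,v$ is adjacent to $y$, then $y\in S$, so both are and $S_u=S_v$. Suppose that neither is. We claim that $S_v\subseteq S_u$. This is clear if $S_u=S$. Otherwise $u$ and $v$ have a common neighbor outside $S_u$, so $S_u$ also separates $v$ from $y$. Since $S_u\subseteq N(v)$, Lemma 1 gives the claim. By symmetry $S_u=S_v$.

In both cases $u$ and $v$ enter the same child call, which contradicts the choice of the ancestor. The remaining assertions follow from (1) and the definition of a branch.

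(4) If the first two alternatives fail, then $S_u\ne S_v$, so $u$ and $v$ are not both adjacent to $y$. If neither is, apply Theorem 1. If only $v$ is, then $v$ has the neighbor $y\in C(u,y)$, so $v\in C(u,y)\cup S_u$. ∎

### 4.3 The Power of Inference

**Theorem 2.** *For every graph $G$,*

$$\Phi\le\mathrm{cert}(G)\le\mathrm{cert}_\triangle(G),\qquad \Phi+m\le\mathrm{cert}_\triangle(G)\le\Phi+3m .$$

*Proof.* **(Lower bounds.)** For each set $S$ and each pair $C,C'$ of its branches, choose $u\in C$ and $v\in C'$ adjacent to all of $S$. A certificate must contain a test $(x,y\mid Z)$ that distinguishes $G$ from $G+uv$. This test returns independence in $G$. Moreover, the components of its endpoints in $G-Z$ can be named $A$ and $B$ so that $u\in A$ and $v\in B$. It follows that $S\subseteq Z$, and hence $A\subseteq C$ and $B\subseteq C'$.

Suppose that the same test serves another choice $S',u',v'$, with $u'\in A$ and $v'\in B$. Since $u'\in C$ and $v'\in C'$, their common neighbors lie in $S$, so $S'\subseteq S$. By symmetry $S'=S$, and the pair of branches is the same. Every certificate therefore contains at least $\Phi$ independences.

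The rules never produce a new dependence with a full conditioning set. Rule (D) omits $w$ from that set, and Strong Union only shrinks it. So $\mathrm{cert}_\triangle$ must also count the $m$ full tests on the edges.

**(Upper bound.)** Run Algorithm 1 and take the following tests:

- the full test on every edge;
- for each $S$ and each pair of its branches, one test between these branches given $S$;
- the test $(v,y\mid S_v)$ for every step with $vy\notin E$.

By Lemma 2 there are at most $m+\Phi+2m$ of them.

From the first group, Strong Union and (D) derive $(a\not\perp b\mid Z)$ whenever a path joins $a$ to $b$ in $G-Z$. Rule (I) then extends any known independence $(x\perp y\mid Z)$ to every pair taken from the components of $x$ and $y$ in $G-Z$. Strong Union gives the full test on each such pair.

Now apply Lemma 2(4) to a nonadjacent pair $u,v$. If they lie in sibling clusters, the second group covers them. If one is the pivot, the third group does. Otherwise $v\in C(u,y)$, because $S_u\subseteq N(u)$. Then $v$ is in the component of $y$ in $G-S_u$, and $(u\perp y\mid S_u)$ covers the pair. ∎

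Thus, when tests are chosen as well as possible, no inference procedure improves on the Triangle theorem and Strong Union by more than $3m$ tests.

### 4.4 The Concrete GSP Algorithm

GSP implements Algorithm 1 with tests. It maintains a subgraph $H\subseteq G$ of discovered edges, initially empty, and returns $H$ at the end. We write $N_H(v)$ for neighborhoods in $H$. The following subroutine is proved in Appendix A.

**Lemma 3.** *Suppose that $x$ and $y$ are connected in $G-Z$ but not in $H-Z$. A deterministic procedure Connect$(x,y,Z)$ adds at least one new edge of $G$ to $H$, using at most $4L+1$ tests per edge added.*

**Finding the clusters.** Split $K$ into *groups*, its nonempty intersections with the components of $H-Q$. Each group lies within one cluster. Process the groups one at a time. Test a member of the new group, given $Q$, against a member of each cluster found so far. Try the clusters in nonincreasing order of their current number of groups. Put the group in the first cluster that returns dependence, or start a new cluster if none does.

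We call a test of this routine *idle* if it returns independence.

**Lemma 4.** *If two sibling clusters consist of $a\le b$ groups, at most $2a$ idle tests are made between them. If $a=b=1$, exactly one is made.*

*Proof.* One test is made when the later of the two clusters is started. After that, the groups of the first cluster cause at most $a-1$ tests. A group of the second is tested against the first only when the second currently has between $1$ and $a$ groups. This happens at most $a$ times. ∎

**Performing a step.** Algorithm 2 computes $S_v$.

---

**Algorithm 2** Step$(v,y,Q)$.

1. If the full test on $v,y$ returns dependence, add $vy$ to $H$ and return $Q\cup\{y\}$.
2. *Grow phase.* While $(v\not\perp y\mid N_H(v))$, call Connect$(v,y,N_H(v))$.
3. *Shrink phase.* Set $S=Q$. While $(v\not\perp y\mid S)$:
   - (a) List $N_H(v)\setminus S$ as $z_1,\dots,z_r$.
   - (b) By binary search, find the least $i$ with $(v\perp y\mid S\cup\{z_1,\dots,z_i\})$.
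   - (c) Add $z_i$ to $S$.
4. Return $S$.

---

By induction $Q\subseteq N_H(v)$ on entry. After the grow phase, Lemma 1 gives $S(v,y)\subseteq N_H(v)$. The same lemma shows that every vertex added in the shrink phase belongs to $S(v,y)$. It also shows that the phase ends exactly when $S=S(v,y)$. So the procedure returns $S_v$, and $S_v\subseteq N_H(v)$.

### 4.5 Correctness and Number of Tests

**Theorem 3.** *GSP is deterministic, runs in polynomial time, and returns $G$ for every graph $G$. It performs at most $6m(L+2)+I$ tests, where the number $I$ of idle tests satisfies:*

1. *$I\le3n\sqrt\Phi$;*
2. *$I\le kn\,(3+\ln(n/k))$;*
3. *$I\le4(\Delta-1)\,m\log n$, if $G$ has a spanning tree of maximum degree $\Delta$;*
4. *$I\le\Phi$, if $G$ is connected and triangle-free.*

*Proof.* **(Correctness.)** Only true edges enter $H$. Apply Lemma 2(4) to an edge $uv$. Its ends cannot lie in sibling clusters. If one is the pivot, line 1 of Algorithm 2 adds the edge. Otherwise $v\in S_u\subseteq N_H(u)$, because $C(u,y)$ contains no neighbor of $u$. So $uv$ is in $H$ once the steps of the last cluster containing both ends are complete.

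**(Tests that are not idle.)** These are counted below using Lemmas 2(2) and 3. A cluster $D$ causes at most $|D|-1$ dependent clustering tests, and this is its number of steps.

| Tests | Total at most |
|---|---|
| Dependent clustering tests | $2m$ |
| Full tests in line 1 | $2m$ |
| Final tests of the two loops | $4m$ |
| Other grow tests, including Connect | $m(4L+2)$ |
| Other shrink tests | $2m(L+1)$ |

The sum is $6m(L+2)$. The work between tests is clearly polynomial.

**(Idle tests.)** By Lemma 4, $I\le2W$, where $W$ is the sum of $\min(|D|,|D'|)$ over all sibling pairs. Write $W=\sum_{s\ge1}P(s)$, where $P(s)$ counts the sibling pairs whose clusters both have size at least $s$.

Fix $s$ and call such clusters *large*. Let $j_c$ be the number of large clusters in call $c$. The large clusters and the calls with $j_c\ge1$, if there are any, form a rooted tree. Its leaves are disjoint large clusters, so there are at most $n/s$ of them. Counting leaves gives $\sum_{c:\,j_c\ge1}(j_c-1)\le n/s$. Also $j_c\le\min(k,n/s)$. Together with Lemma 2(3), this gives

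$$P(s)=\sum_c\binom{j_c}{2}\le\min\Big\{\Phi,\ \frac{kn}{2s},\ \frac{n^2}{2s^2}\Big\}.$$

For (1), use the first and third terms:

$$W\le\int_0^\infty\min\Big\{\Phi,\frac{n^2}{2s^2}\Big\}\,ds=n\sqrt{2\Phi}.$$

For (2), use the second term when $s\le n/k$ and the third otherwise:

$$W\le\frac{kn}{2}\big(1+\ln(n/k)\big)+kn.$$

For (3), order the clusters of each call by nonincreasing size, and charge $i-1$ to each vertex of the $i$th cluster. The charges add up to $W$. Deleting $Q$ from the spanning tree leaves at most $1+(\Delta-1)|Q|$ components. Hence one charge to $v$ is at most $(\Delta-1)\deg v$. When the charge is positive, the cluster of $v$ has at most $|K|/2$ vertices, so this happens at most $\log n$ times. Thus $W\le2(\Delta-1)m\log n$.

For (4), the initial call has one cluster and makes no idle test. After its steps, any edge missing from $H$ has both ends in one child call. These ends have a common neighbor, which would form a triangle. So $H=G$ before any recursive call begins, and every later cluster is a single group. Lemmas 4 and 2(3) give $I\le\Phi$. ∎

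## 5. Optimality Results

### 5.1 Lower Bounds

Both terms of the general bound are necessary. The following two theorems are proved in Appendix B.

**Theorem 4.** *Fix $\varepsilon>0$. Let $n$ be sufficiently large, $2n\le M\le n^{2-\varepsilon}$, and $0\le\varphi\le n^2$. Over the graphs with $n$ vertices, at most $M$ edges and $\Phi\le\varphi$, the least worst-case cost of a learner is*

$$\Theta\big(M\log n+n\sqrt\varphi\,\big).$$

*The constants depend only on $\varepsilon$, and GSP attains the bound.*

With $M=2n$ and $\varphi=n$, this gives networks that can be certified with $O(n)$ tests but take $\Omega(n^{3/2})$ tests to learn. There is also a lower bound for each individual topology.

**Theorem 5.** *For every $d$ there is $c>0$ such that the following holds for all sufficiently large $n$. If $G$ has $n$ vertices and average degree at most $d$, every learner has expected cost at least $\max\{\Phi(G),\,cn\log n\}$ on a uniformly random relabeling of $G$.*

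### 5.2 The Effect of Topology

**Corollary 1.** *For a sequence of networks with $n\to\infty$ and $m=o(n^2/\log n)$, the following are equivalent:*

1. *Some learner has cost $o(n^2)$ on them.*
2. *$\mathrm{cert}(G)=o(n^2)$.*
3. *$k(G)=o(n)$.*
4. *GSP performs $o(n^2)$ tests on them.*

*Proof.* A learner's tests form a certificate, so (1) implies (2). Since $\binom k2\le\Phi\le\mathrm{cert}(G)$, (2) implies (3). Theorem 3(2) shows that (3) implies (4), which implies (1). ∎

**Corollary 2.** *Fix $d$ and $\Delta$. Let $G$ be a sufficiently large connected graph of average degree at most $d$ that is triangle-free or has a spanning tree of maximum degree at most $\Delta$. On a uniformly random relabeling of $G$, the expected cost of GSP is at most a constant times that of any learner, including one designed for $G$. The constant depends only on $d$ and $\Delta$.*

*Proof.* Combine Theorem 5 with parts (3) and (4) of Theorem 3. ∎

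Three classes illustrate these bounds.

- Networks with a Hamiltonian path are learned with $O(m\log n)$ tests, whatever their degrees.
- Every 3-connected planar graph has a spanning tree of maximum degree at most three (Barnette, 1966). These networks take $\Theta(n\log n)$ tests, even if they have hubs.
- Connected bipartite networks are learned with at most $\mathrm{cert}(G)+O(m\log n)$ tests.

**Example 2.** Bromberg et al. evaluated GSIMN on uniformly random graphs with $\tau n/2$ edges. Fix $\tau>1$ and let $\xi<1$ solve $\xi=e^{-\tau(1-\xi)}$. With probability tending to one, there are $(e^{-\tau}+o(1))n$ isolated vertices, $(\xi+o(1))n$ vertices lie outside the largest component, and all degrees are $O(\log n)$ (Erdős & Rényi, 1960).

By Theorem 2, every learner needs $(e^{-2\tau}-o(1))\binom n2$ tests. In GSP no pair of vertices has two idle tests. In the initial call, at most $2n$ idle tests involve the largest component, by Lemma 4. Later idle tests are between vertices with a common neighbor, and there are $O(n\log^2n)$ such pairs. So GSP performs at most $(\xi^2+o(1))\binom n2$ tests. For $\tau=8$, the two leading constants are about $1.1\times10^{-7}$ and differ by less than one percent.

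### 5.3 Dense Networks

The terms involving $m$ in Theorems 2 and 3 cannot be replaced by $\mathrm{cert}(G)$, even up to logarithmic factors. The following result is proved in Appendix C.

**Theorem 6.** *For infinitely many $n$ there is a family of graphs on $n$ vertices in which every member satisfies*

$$\mathrm{cert}(G)\le n^{1+o(1)}\qquad\text{and}\qquad\mathrm{cert}_\triangle(G)=\Omega(n^2/\log^2n).$$

*Every learner has average cost $\Omega(n^2/\log^2n)$ on this family.*

## 6. Conclusions and Future Research

For faithful networks and an exact oracle, we have determined the worst-case number of tests in terms of $n$, $m$ and $\Phi$ throughout the range $2n\le m\le n^{2-\varepsilon}$. In sparse networks, large naive Bayes substructures are the only reason that quadratically many tests can be necessary. With well-chosen tests, the Triangle theorem and Strong Union come within $3m$ tests of complete inference.

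Two limitations remain. First, we have not determined the cost of every individual topology, since in general there is a gap between $\Phi$ and $n\sqrt\Phi$. Second, GSP uses large conditioning sets and detects dependence along long paths. We make no claim about its reliability on finite data.

## Appendix A. The Connect Procedure

*Proof of Lemma 3.* Call the components of $H-Z$ at the start of the procedure *blocks*. Let $A$ and $B$ be the blocks of $x$ and $y$. Let $\Gamma$ be the graph on the blocks in which two are adjacent if an edge of $G$ joins them.

Blocks are connected. One test therefore decides whether two blocks are connected in a given induced subgraph of $\Gamma$: take an endpoint in each, and condition on every vertex outside the blocks of that subgraph.

**Finding a path.** Start with $P=\varnothing$ and a list $B_1,\dots,B_r$ of the blocks other than $A$ and $B$. While $P\cup\{A,B\}$ does not connect $A$ to $B$, use binary search to find the least $i$ such that adding $B_1,\dots,B_i$ does. Put $B_i$ in $P$ and shorten the list to $B_1,\dots,B_{i-1}$.

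At all times $P$ together with the list connects $A$ to $B$. Each chosen block is indispensable in the final set, by the minimality of its index. Hence $P\cup\{A,B\}$ induces a path from $A$ to $B$. If $|P|=j$, this takes at most $j+1+jL$ tests.

**Ordering it.** A block $D\in P$ precedes $D'\in P$ exactly when $D$ remains connected to $A$ in the path after $D'$ is removed. Merge sort orders $P$ with at most $jL$ tests.

**Finding the edges.** For consecutive blocks $D,D'$, list the vertices of each so that every prefix is connected in $H$. Test the two first vertices, conditioning on everything outside one prefix of each block. This decides whether an edge joins the prefixes.

Find by binary search the shortest prefix of $D$ with an edge to $D'$. Then find the shortest prefix of $D'$ with an edge to that prefix. The last vertices of the two prefixes are adjacent. This takes at most $2L$ tests.

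The $j+1$ edges found join different blocks, so they are new. The total number of tests is at most $(j+1)(4L+1)$. ∎

## Appendix B. Proofs of the Lower Bounds

Fixing the random choices of a learner gives a binary decision tree. It therefore suffices to bound the average cost of such trees on a distribution of graphs. A tree that distinguishes $R$ equally likely graphs has average depth at least $\log R$.

*Proof of Theorem 4.* The upper bound is Theorem 3(1). We give one family for each term.

**The term $M\log n$.** Let $q=\lfloor n/3\rfloor$. Take a cycle on $n-q$ vertices and $q$ further *core* vertices. Join core vertex $i$ to cycle positions $i$ and $i+q$. Put an arbitrary graph with $\lfloor M/3\rfloor$ edges on the core. There are at most $4n/3+M/3\le M$ edges.

Any two vertices have at most one common neighbor on the cycle. After their common neighbors are deleted, the rest of the cycle is connected, and each remaining core vertex still has a neighbor on it. So there is no two-pair, and $\Phi=0$. The family has

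$$\binom{\binom q2}{\lfloor M/3\rfloor}=2^{\Omega(\varepsilon M\log n)}$$

members, which gives the bound.

**The term $n\sqrt\varphi$.** We may assume $\varphi\ge1$. Put

$$h=\min\{\lfloor\sqrt\varphi\rfloor,\lfloor n/11\rfloor\},\qquad \ell=\Big\lfloor\frac{n-5}{2h}\Big\rfloor,\qquad r=h\ell .$$

For $n\ge55$ we have $\ell\ge5$ and $r\ge n/3$. Fix $h$ disjoint cycles of length $\ell$. Take $r$ further vertices, called *ears*, and assign them to the edges of these cycles by a uniformly random bijection. Join each ear to both ends of its edge. The remaining vertices, at least five in number, form one more cycle.

There are at most $3n/2$ edges. Each component is 2-connected, and its nonadjacent vertices have at most one common neighbor. So no two-pair lies within a component, and $\Phi=\binom{h+1}2\le\varphi$.

The two neighbors of an ear are adjacent. An ear therefore has no effect on a test of which it is not an endpoint.

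Initially all ears are *unexposed*. Call a test a *hit* if its endpoints lie in the same component of $G$ and at least one is an unexposed ear. At a hit, expose the positions of the ears among its endpoints. A test that is not a hit either has an unexposed endpoint and returns independence, or has an outcome determined by the exposed positions. So the times of the hits and the exposed positions determine the whole run.

When the learner stops, no two unexposed ears belong to the same cycle, since exchanging them would preserve all outcomes. There are therefore at least $(r-h)/2\ge j$ hits, where $j=\lfloor r/4\rfloor$.

Fix a set $J\subseteq\{1,\dots,T\}$ of size $j$. Simulate the learner on the assumption that its first $j$ hits occur at the times in $J$. At other times, answer as for a test that is not a hit, without inspecting the bijection. At times in $J$, expose the endpoints, and abort unless the test is a hit.

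Throughout this simulation the unexposed ears are uniformly distributed over the free edges, of which there are at least $r/2$. So each test in $J$ is a hit with conditional probability at most $\ell/(r/2)=2/h$. If the real run has its first $j$ hits at $J$, the simulation succeeds. A union bound over $J$, with $T=\lfloor jh/11\rfloor$, gives

$$\Pr[\text{at least } j\text{ hits in the first }T\text{ tests}]\le\binom Tj\Big(\frac2h\Big)^j\le\Big(\frac{2eT}{jh}\Big)^j\le2^{-j}.$$

The expected cost is at least $T/2=\Omega(nh)=\Omega(n\sqrt\varphi)$. ∎

*Proof of Theorem 5.* The bound $\Phi$ follows from Theorem 2. By Turán's theorem, $G$ has an independent set $U$ with $|U|\ge n/(d+1)$. Partition $U$ into classes of vertices with equal neighborhoods, and let $t$ be the largest class size. Each member of a class is a branch of their shared neighborhood, so $\Phi\ge\binom t2$.

If $t\ge n^{2/3}$, then $\Phi\ge n\log n$ for large $n$. Otherwise, permuting the labels of $U$ produces at least

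$$\frac{|U|!}{t^{|U|}}\ge\Big(\frac{n^{1/3}}{e(d+1)}\Big)^{|U|}$$

distinct graphs. A random relabeling is uniform over all labeled copies of $G$, so the decision tree bound applies. ∎

## Appendix C. Proof of Theorem 6

We use two published constructions.

- For infinitely many $q$ there is a graph $B$ with $q$ vertices and $(1-o(1))\binom q2$ edges whose edge set is a disjoint union of induced matchings, each of size $q^{1-o(1)}$ (Alon, Moitra, & Sudakov, 2013). There are thus at most $q^{1+o(1)}$ matchings.
- For $p$ a power of two, the Beneš network is a connected graph of maximum degree at most four with $O(p\log p)$ vertices, including $p$ inputs and $p$ outputs. Every bijection from inputs to outputs is realized by vertex-disjoint paths (see Leighton, 1992, Section 3.2).

Take a Beneš network with $q\le p<2q$ and subdivide each edge once. Call the result the *router*. Join vertex $i$ of $B$ to input $i$ and to output $i$. The router and these attachment edges form the *scaffold*, which has $n=O(q\log q)$ vertices and $O(n)$ edges.

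For each $F\subseteq E(B)$ with $|F|\ge|E(B)|/2$, let $G_F$ be the scaffold together with $F$. There are $2^{\Omega(q^2)}$ such graphs, each with $\Omega(q^2)$ edges. The decision tree bound and Theorem 2 give the two lower bounds.

It remains to certify $G_F$. We use three groups of tests. Let $G'$ be any graph with the same outcomes, and let neighborhoods refer to $G_F$.

First, perform the full test on every scaffold edge. Then $G'$ contains the scaffold.

Second, for each vertex $v$, perform $(v,y\mid N(v))$ for one $y$ in each component of the scaffold with $N[v]$ deleted. The set $N[v]$ contains at most five router vertices. Their deletion splits the router into $O(1)$ components and detaches $O(1)$ vertices of $B$. So this group has $O(n)$ tests, all returning independence. An edge of $G'$ from $v$ to a vertex outside $N[v]$ would make one of them return dependence. Hence $G'\subseteq G_F$.

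Third, take each matching of the decomposition that meets $F$, and let $a_1b_1,\dots,a_tb_t$ be its edges in $F$. Extend the assignment of input $b_i$ to output $a_{i+1}$, for $i<t$, to a bijection, and route it. Keep only these $t-1$ routes. They contain no other inputs or outputs. Because the router is subdivided, they have no chords and no edges run between them.

Together with the matching and attachment edges, the routes form an induced path of $G_F$ from $a_1$ to $b_t$. Test its endpoints, conditioning on every vertex off the path. The outcome is dependence, and since $G'\subseteq G_F$, every edge of the path belongs to $G'$.

Thus $G'=G_F$. The total number of tests is $O(n)+q^{1+o(1)}\le n^{1+o(1)}$. ∎
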